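# Extremal Replica Allocations for Load Balancing in Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular balanced allocation replicates each of $k$ objects on $d$ of $n$ nodes and puts equally many objects on every node. We ask which such allocation balances load worst, and show that when $d$ divides $n$ it is the clustering design, in two senses. For i.i.d. demands with a log-concave distribution function, including all exponential and Pareto laws, clustering makes the maximal load stochastically largest. For demands uniform on a simplex, it is the only maximizer of each positive moment of the load imbalance factor. In the simplex model we also find the opposite extreme when $k=n=d^2-d+1$ and $d$ is large. A projective plane, if one exists, is at least as likely to be stable as any regular balanced allocation that is not a plane, at every cumulative load. Finally, for any replica allocation with i.i.d. exponential demands, the optimally balanced loads have the same joint law as the decoding times of a rateless code with the same layout and generic coefficients. This carries the extremal results over to codes with overlapping generations.

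## I. Introduction

Storage systems replicate objects so that the demand for a popular object can be spread over several nodes. Two systems with the same replication factor may still perform differently, because the placement of the copies decides which objects compete for a node.

Aktaş, Behrouzi-Far, Soljanin and Whiting [1] studied this effect in a static setting. The demand vector is uniform among all vectors with cumulative load $\Sigma$, and each demand is split optimally over the copies of its object. Performance is measured by the probability of stability $\mathcal P_\Sigma$ and by the load imbalance factor $\mathcal I$. Their simulations rank block designs above cyclic designs, and cyclic designs above clustering, but their bounds do not separate the three. Aktaş and Soljanin [2] considered i.i.d. demands and obtained an exact expression for clustering and bounds for the other designs. They report the same ranking in most cases and the reverse ranking under heavy skew.

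A similar design problem arises in network coding. There a file is covered by subsets called generations, and each packet is a linear combination from a randomly chosen generation [3]. Particular families of overlapping generations have been found to outperform disjoint ones [4], [5].

Both lines of work compare a few named designs. We consider the whole class of regular balanced allocations, and ask the following.

**Q1** Which allocation in this class performs worst?

**Q2** Can one design be the best at every cumulative load?

**Q3** Is there an exact description of the load distribution that holds for every allocation?

**Our contribution:**

**A1:** When $d\mid n$, clustering is the worst allocation in the following senses, at every system size. It makes the maximal load stochastically largest for i.i.d. demands with a log-concave distribution function (Theorem 1). In the model of [1], it is the only maximizer of $\mathbb E[\mathcal I^p]$ for each $p>0$ (Theorem 2). For $\mathcal P_\Sigma$ at a fixed $\Sigma$, our comparison is exact for resolvable allocations, such as the cyclic design, and approximate for the others.

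**A2:** In the model of [1], let $k=n=d^2-d+1$ with $d$ sufficiently large. Then a block design, if one exists, has a stochastically smaller $\mathcal I$ than every regular balanced allocation that is not a block design (Theorem 3).

**A3:** For i.i.d. exponential demands, the balanced loads are jointly distributed as the decoding times of a code with generic coefficients whose generations are the node contents (Theorem 4). It follows that $\mathbb E[\mathcal I]$ is exactly the expected number of packets per object that this code needs. We also express $\mathcal I$ through uniform spacings for every allocation, and obtain an exact formula for the cyclic design.

Several earlier results are close to our methods. For log-concave *densities*, Theorem 1 can be deduced from Barthe's reverse Brascamp–Lieb inequality [6]; see [7] for a related volume inequality. To cover heavy tails we use a level-set argument of the kind applied to product measures in [8].

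The closest predecessor of Theorem 4 is due to Dütting, Feldman and Molina [9, Theorem 3.1]. They show that the expected size of a maximum matching under Poisson arrivals equals the expected amount of exponential demand that can be served. A coupling proof appears in [10] and a weighted extension in [11]. Earlier, Postnikov [12] and Oh [13] related the volume and the lattice points of the underlying polytopes to matchings. Theorem 4 strengthens the identity of [9] to an equality of joint laws, over all objects and all times at once.

Sec. II sets up the model. Secs. III, IV and V answer Q1, Q2 and Q3, respectively.

## II. System Model and Performance Metrics

### A. Storage and Access Model

There are $k\ge2$ objects and $n$ nodes. Object $i$ is replicated on a nonempty set $C_i$ of nodes, called its *choices*. Node $v$ holds the nonempty set $B_v=\{i:v\in C_i\}$. For a set $S$ of objects, let $N(S)=\bigcup_{i\in S}C_i$.

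**Definition 1.** An allocation is a *regular balanced $d$-choice allocation* if $|C_i|=d$ for all $i$ and $|B_v|=m:=kd/n$ for all $v$. Such an allocation is

- a *clustering design* if the objects form $n/d$ disjoint groups of size $m$, each stored on its own $d$ nodes;
- the *cyclic design* if $k=n$ and $C_i=\{i,\dots,i+d-1\}$ modulo $n$;
- a *block design*, or projective plane, if $k=n=d^2-d+1$ and $|C_i\cap C_j|=1$ for all $i\ne j$;
- *resolvable* if the nodes can be divided into $d$ classes, each holding every object exactly once.

The cyclic design is resolvable when $d\mid n$, with the residues modulo $d$ as classes. Block designs exist whenever $d-1$ is a prime power.

A demand $x_i\ge0$ may be split arbitrarily over $C_i$. The load on a node is the sum of the portions it receives. Write $x(S)=\sum_{i\in S}x_i$. By the max-flow min-cut theorem, the smallest achievable maximal load is

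$$L(x)=\max_{S\neq\varnothing}\frac{x(S)}{|N(S)|}.\tag{1}$$

### B. Offered Load Model

In the *simplex model* of [1], the demand vector $\rho$ is uniform on $\mathcal S_\Sigma=\{x\ge0:\sum_i x_i=\Sigma\}$.

Let $X_1,\dots,X_k$ be i.i.d. unit exponentials, and let $\Gamma$ be their sum. We may take $\rho=\Sigma X/\Gamma$, and this vector is independent of $\Gamma$. We write $\Gamma_j$ for a sum of $j$ independent unit exponentials.

### C. Performance Metrics

**Definition 2.** The *probability of stability* and the *load imbalance factor* are

$$\mathcal P_\Sigma=\Pr\{L(\rho)\le1\},\qquad \mathcal I=\frac{L(\rho)}{\Sigma/n}.$$

Allowing a load of exactly $1$ matters only at $\Sigma=n$. We have $\mathcal P_\Sigma=\Pr\{\mathcal I\le n/\Sigma\}$, and

$$nL(X)=\Gamma\,\mathcal I,\quad\text{with }\Gamma\text{ and }\mathcal I\text{ independent.}\tag{2}$$

### D. Note on the Proofs and the Notation

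Proofs are collected in the Appendix. The label "cl" marks quantities for the clustering design with the same $k$, $n$ and $d$. We write $[j]=\{1,\dots,j\}$, and $\bar y$ for the average of the coordinates of $y$.

## III. The Worst Allocation

We begin with independent demands, as in [2].

**Theorem 1.** *Suppose that every object has exactly $d$ choices. Let the demands $Y_1,\dots,Y_k\ge0$ be independent, each with a log-concave distribution function. Then for every $t>0$,*

$$\Pr\{L(Y)\le t\}\ \ge\ \prod_{v=1}^n\Pr\{Y(B_v)\le dt\}^{1/d}.\tag{3}$$

*If the allocation is balanced and the demands are identically distributed, the right side is $\Pr\{Y_1+\dots+Y_m\le dt\}^{n/d}$. When $d\mid n$, clustering attains this value.*

*Proof.* See Appendix A.

*Remark 1.* A distribution function is log-concave if the density is log-concave, or if the density is nonincreasing on an interval and zero elsewhere. Pareto demands with any tail index qualify. Heavy tails alone therefore cannot cause the reversal reported in [2].

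Some hypothesis is needed. Take $k=n=4$, $d=2$, $t=1$, and demands equal to $0$ or $2$ with equal probability. Clustering is stable with probability $9/16$, and the cyclic design with probability $7/16$.

*Remark 2.* Optimal splitting is also essential. If each demand is divided evenly over its choices, node $v$ has load $Y(B_v)/d$. Finner's inequality [14] then gives (3) with the direction reversed.

We now return to the simplex model.

**Theorem 2.** *Let $d\mid n$, and consider a regular balanced $d$-choice allocation in the simplex model.*

*(a) Unless it is a clustering design, $\mathbb E[\mathcal I^p]<\mathbb E[\mathcal I_{\rm cl}^p]$ for every $p>0$.*

*(b) If it is resolvable, then $\mathcal P_\Sigma\ge\mathcal P^{\rm cl}_\Sigma$ for every $\Sigma$.*

*(c) In all cases, for $0<\delta<1$ and $\Sigma'=\Sigma(1+\delta)/(1-\delta)$,*

$$\mathcal P_\Sigma\ge\mathcal P^{\rm cl}_{\Sigma'}-\frac1{k\delta^2}.$$

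*Proof.* See Appendix B.

## IV. The Best Allocation

All regular balanced allocations with the same parameters have the same total overlap $\sum_{i<j}|C_i\cap C_j|$. It was suggested in [1] that this total should be spread as evenly as possible. We prove this for large block designs.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$ and $k=n=d^2-d+1$. Let $\Pi$ be a block design, and let $G$ be a regular balanced $d$-choice allocation that is not a block design. Then in the simplex model*

$$\mathcal P_\Sigma(\Pi)\ge\mathcal P_\Sigma(G)\quad\text{for every }\Sigma,$$

*with strict inequality for $2d-2<\Sigma\le n$.*

*Proof.* See Appendix C.

*Remark 3.* The proof shows that one pair of objects sharing two nodes costs more probability than all overloads of three or more objects in a plane. We have not optimized $d_0$, and the theorem does not rank two different planes.

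Theorems 2(b) and 3 establish the ranking simulated in [1], in the stochastic order of $\mathcal I$. The cyclic design is at least as good as clustering whenever $d\mid n$, and block designs are better than the cyclic design for large $d$.

## V. Interpreting Loads as Decoding Times

In this section the allocation need not be regular or balanced.

A split of the demands is *balanced* if every object uses only its least loaded choices. This is the optimality condition for minimizing $\sum_v\ell_v^2$, where $\ell_v$ is the load on node $v$. Hence all balanced splits have the same load vector, and this vector also minimizes the maximal load [15].

**Definition 3.** The *level* of object $i$ is $\lambda_i=\min_{v\in C_i}\ell_v$ under a balanced split.

When all demands are positive, every node has positive load and is used by one of its objects. Thus

$$\ell_v=\max_{i\in B_v}\lambda_i,\qquad L=\max_i\lambda_i.\tag{4}$$

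Now consider a second experiment on the same allocation, which involves no demands. Each node sends packets at the times of an independent unit-rate Poisson process. A packet from node $v$ is a linear combination of the objects in $B_v$. Its coefficients are *generic*, that is, new indeterminates. This is the large-field limit of random linear coding.

**Definition 4.** The *decoding time* $T_i$ is the first time at which the packets sent so far determine object $i$. The *packet count* $\tau$ is the number of packets sent by time $\max_iT_i$.

**Theorem 4.** *For every allocation, with i.i.d. unit exponential demands,*

$$(\lambda_1,\dots,\lambda_k)\ \overset{d}{=}\ (T_1,\dots,T_k).$$

*Proof.* See Appendix D.

Let $a_j$ be the number of nodes that still hold an undecoded object while the received packets have rank $j-1$.

**Corollary 1.** *For every allocation in the simplex model,*

$$\mathbb E[\mathcal I]=\frac{\mathbb E[\tau]}{k},\qquad \Pr\{\tau\le j\}=\Pr\{\mathrm{Bin}(j,1/\mathcal I)\ge k\},\tag{5}$$

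*where the binomial variable is drawn conditionally on $\mathcal I$. Moreover, if $D_1,\dots,D_k$ are uniform spacings of $[0,1]$ independent of $(a_j)$, then*

$$\mathcal I\ \overset{d}{=}\ \sum_{j=1}^k\frac{n}{a_j}\,D_j.\tag{6}$$

*Proof.* See Appendix E.

By (5), the code needs as many packets, in distribution, as an ideal erasure code on a channel with random erasure probability $1-1/\mathcal I$. In particular, a stochastic order between imbalance factors passes to packet counts. Clustering corresponds to disjoint generations, so Theorems 2 and 3 give the following.

**Corollary 2.** *Consider codes on $k$ objects with uniformly scheduled generations of size $m$, each object lying in $d$ generations. Assume generic coefficients and decoding by Gaussian elimination.*

*(a) If $m\mid k$, then $\mathbb E[\tau]$ is maximized exactly when any two generations are disjoint or identical.*

*(b) Under the assumptions of Theorem 3, $\tau$ is stochastically smaller for $\Pi$ than for $G$.*

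The identity is useful in the other direction too. Let $Z$ be Poisson with mean $t$, and define the $d\times d$ matrix

$$K(a,b)=\Pr\{(a+1-Z)_+=b\},\qquad 0\le a,b\le d-1.$$

Let $K_0$ be $K$ with row and column $0$ deleted.

**Corollary 3.** *For the cyclic design with $2\le d\le n$ and i.i.d. unit exponential demands,*

$$\Pr\{L(X)\le t\}=\operatorname{tr}K^n-\operatorname{tr}K_0^n.$$

*Consequently, in the simplex model, $\mathbb E[\mathcal I]=\int_0^\infty(1-\operatorname{tr}K^n+\operatorname{tr}K_0^n)\,\mathrm dt$.*

*Proof.* See Appendix F.

For example, let $n=3$ and $d=2$. Three packets suffice unless all come from one node, so $\mathbb E[\tau]=3+\frac19\cdot\frac32=\frac{19}6$. On the storage side, $\mathcal I=\max\{1,\frac32\max_iD_i\}$, whose mean is $\frac{19}{18}$, as (5) predicts.

## VI. Conclusions

When $d\mid n$, clustering is the worst regular balanced allocation for i.i.d. demands with a log-concave distribution function, and for every positive moment of $\mathcal I$ in the simplex model. Large projective planes are the best allocations with their parameters in the simplex model. Since exponential loads are distributed as decoding times, both conclusions have counterparts for codes with overlapping generations.

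We have not proved $\mathcal P_\Sigma\ge\mathcal P_\Sigma^{\rm cl}$ for non-resolvable allocations, or Theorem 3 for small $d$. We expect both to hold.

## VII. Appendix

### A. Proof of Theorem 1

We use the Prékopa–Leindler inequality [16]. If nonnegative integrable functions on $\mathbb R$ satisfy $H(\bar z)\ge\prod_{v=1}^dG_v(z_v)^{1/d}$ for all $z\in\mathbb R^d$, then $\int H\ge\prod_v(\int G_v)^{1/d}$.

**Lemma 1.** *Let $Y\ge0$ have a log-concave distribution function $F$. Let $h,g_1,\dots,g_d$ be nonnegative nonincreasing functions on $[0,\infty)$ with $h(\bar y)\ge\prod_vg_v(y_v)^{1/d}$ for all $y\in[0,\infty)^d$. Then*

$$\mathbb E\,h(Y)\ge\prod_v\bigl(\mathbb E\,g_v(Y)\bigr)^{1/d}.$$

*Proof.* Fix $z\in\mathbb R^d$. If $g_v(y_v)>e^{z_v}$ for all $v$, then $h>e^{\bar z}$ on $[0,\bar y]$. Hence

$$\Pr\{h(Y)>e^{\bar z}\}\ge F(\bar y)\ge\prod_vF(y_v)^{1/d}.$$

Each set $\{g_v>e^{z_v}\}$ is an initial interval of $[0,\infty)$. Taking the supremum over $y_v$ in these sets gives

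$$\Pr\{h(Y)>e^{\bar z}\}\ge\prod_v\Pr\{g_v(Y)>e^{z_v}\}^{1/d}.$$

This also holds if one of the sets is empty. Apply Prékopa–Leindler to $H(z)=e^z\Pr\{h(Y)>e^z\}$ and $G_v(z)=e^z\Pr\{g_v(Y)>e^z\}$, whose integrals are the required expectations. ∎

For a vector $c\ge0$ of node capacities, let $R_j(c)$ be the probability that $Y_1,\dots,Y_j$ can be served within $c$. We show by induction on $j$ that, for all $c$,

$$R_j(c)\ge\prod_v\Pr\{Y(B_v\cap[j])\le dc_v\}^{1/d}.\tag{7}$$

Both sides equal $1$ for $j=0$. For $j\ge1$, let $Q$ be the product of the factors in (7) with $v\notin C_j$. We may assume $Q>0$. For $v\in C_j$, put

$$g_v(y)=\Pr\{y+Y(B_v\cap[j-1])\le dc_v\}.$$

Let $h(x)$ be the probability that $(Y_1,\dots,Y_{j-1},x)$ can be served within $c$. These functions are nonincreasing.

Take $0\le y_v\le dc_v$ for $v\in C_j$. A demand $\bar y$ for object $j$ can be served by sending $y_v/d$ to node $v$. The induction hypothesis, applied to the remaining capacities, gives

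$$h(\bar y)\ge Q\prod_{v\in C_j}g_v(y_v)^{1/d}.$$

If some $y_v>dc_v$, the right side is zero and the inequality still holds. Lemma 1, applied to $h/Q$ and $Y_j$, now yields (7).

Taking $j=k$ and $c_v=t$ gives (3). Under clustering, $L(Y)\le t$ holds exactly when each of the $n/d$ groups has demand at most $dt$. These events are independent, which proves the last assertion. ∎

### B. Proof of Theorem 2

**(a)** By (2), it suffices to compare the moments

$$\mathbb E[L(X)^p]=\int_0^\infty pt^{p-1}\Pr\{L(X)>t\}\,\mathrm dt.$$

Theorem 1 gives $\Pr\{L(X)>t\}\le\Pr\{L_{\rm cl}(X)>t\}$ for all $t$. We show that this is strict for large $t$.

Every nonempty $S$ has $|N(S)|\ge d$. If $|N(S)|=d$, then $S\subseteq B_v$ for each $v\in N(S)$, so $|S|\le m$. Call $S$ a *cluster* if $|N(S)|=d$ and $|S|=m$. Distinct clusters are disjoint. Their number $z$ is therefore less than $n/d$, since the allocation is not a clustering design.

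As $t\to\infty$, we have $\Pr\{\Gamma_s>rt\}\sim(rt)^{s-1}e^{-rt}/(s-1)!$. Thus the clusters dominate the union bound over the sets in (1), and

$$\Pr\{L(X)>t\}\le(z+o(1))\Pr\{\Gamma_m>dt\}.$$

For clustering, the same probability is $(n/d+o(1))\Pr\{\Gamma_m>dt\}$.

**(b)** Let $\mathcal K_j$ consist of the $x\in\mathcal S_\Sigma$ with $x(B_v)\le d$ for every node $v$ in class $j$. Up to a permutation of coordinates, $\mathcal K_j$ is the stable set of the clustering design. We may assume it is nonempty.

If $x^{(j)}\in\mathcal K_j$ for each $j$, then $\frac1d\sum_jx^{(j)}$ is stable, because class $j$ can serve $x^{(j)}/d$. So the stable set contains $\frac1d(\mathcal K_1+\dots+\mathcal K_d)$. By the Brunn–Minkowski inequality [16], a Minkowski average of convex sets of equal volume has at least that volume. Apply this in the hyperplane of $\mathcal S_\Sigma$.

**(c)** Put $t=(1-\delta)k/\Sigma=(1+\delta)k/\Sigma'$. Since $L(\rho)=\Sigma L(X)/\Gamma$,

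$$\mathcal P_\Sigma\ge\Pr\{L(X)\le t\}-\Pr\{\Gamma<(1-\delta)k\},$$

$$\Pr\{L_{\rm cl}(X)\le t\}\ge\mathcal P^{\rm cl}_{\Sigma'}-\Pr\{\Gamma>(1+\delta)k\}.$$

Combine these with Theorem 1 and Chebyshev's inequality. ∎

### C. Proof of Theorem 3

Both probabilities vanish for $\Sigma>n$, so let $\Sigma\le n$. Throughout, $d$ is sufficiently large, and all estimates are uniform in $\Sigma$, $\Pi$ and $G$.

**Step 1: The two largest demands.** Let $a\ge b$ be the two largest demands. For real $j\in[0,d]$, define

$$\psi(j)=\Pr\{a\le d,\ a+b>2d-j\}.$$

This function is nondecreasing, and $\psi(0)=0$.

The pair of objects carrying $a$ and $b$ is uniformly distributed and independent of $(a,b)$. Let $J$ be the number of nodes that this pair shares in $G$. The total overlap is $n\binom d2=\binom n2$, so $\mathbb EJ=1$. Since $G$ is not a block design, $\Pr\{J\ge2\}\ge1/\binom n2$. By (1),

$$1-\mathcal P_\Sigma(G)\ge\Pr\{a>d\}+\mathbb E\,\psi(J),\tag{8}$$

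$$1-\mathcal P_\Sigma(\Pi)\le\Pr\{a>d\}+\psi(1)+\varepsilon.\tag{9}$$

Here $\varepsilon$ is the probability that some $S$ with $|S|\ge3$ is *overloaded* in $\Pi$, meaning $\rho(S)>|N(S)|$. Such sets have $|N(S)|\ge3d-3$, so $\varepsilon=0$ when $\Sigma\le3d-3$.

If $\Sigma\le2d-2$, then also $\psi(1)=0$, and the theorem follows. Assume from now on that $\Sigma>2d-2$.

**Step 2: The cost of a large overlap.** The density of $(\rho_1,\rho_2)$ at $(x,y)$ is $f(x+y)$, where

$$f(s)=(n-1)(n-2)\Sigma^{-2}(1-s/\Sigma)_+^{\,n-3}.$$

Therefore

$$\phi(j):=\Pr\{\rho_1,\rho_2\le d,\ \rho_1+\rho_2>2d-j\}=j^2\int_0^1zf(2d-jz)\,\mathrm dz.$$

Since $f$ is nonincreasing, $\phi(j)/j^2$ is nondecreasing. Also $\phi(2)>0$. Put $\Phi=\binom n2\phi(2)$. The union bound gives $\psi(1)\le\binom n2\phi(1)\le\Phi/4$.

For $j\le d/2$, the event defining $\phi(j)$ forces $\rho_1,\rho_2>d/2$. Given these two demands, the others are uniform on a simplex with sum at most $n$. The probability that one of them exceeds $d/2$ is at most $n(1-d/(2n))^{n-3}\le0.1$. Hence $\psi(j)\ge0.9\binom n2\phi(j)$ for $j\le d/2$.

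Now let $2\le j\le d$ and $j'=\min\{j,d/2\}$. Then $j'^2\ge2j$, so

$$\psi(j)\ge\psi(j')\ge0.9\,\Phi\,j'^2/4\ge0.45\,j\,\Phi.$$

Thus $\psi(j)-j\psi(1)\ge0.4\,\Phi$ for $j\ge2$, while this difference is zero for $j=0,1$. Taking expectations,

$$\mathbb E\,\psi(J)\ge\psi(1)+0.4\,\phi(2).\tag{10}$$

By (8)–(10), it remains to show that $\varepsilon<0.4\,\phi(2)$. We may assume $\Sigma>3d-3$. Then

$$\phi(2)\ge2f(2d)\ge w:=(1-2d/\Sigma)^{n-1},$$

and we will prove that $\varepsilon/w=o(1)$ as $d\to\infty$.

**Step 3: A bound for one set.** Let $s=|S|\ge3$ and $r=|N(S)|$ in $\Pi$. An overload requires $r<\Sigma$. The sum $\rho(S)$ is distributed as the $s$th smallest of $n-1$ uniform points in $[0,\Sigma]$, so

$$\Pr\{\rho(S)>r\}=\Pr\{\mathrm{Bin}(n-1,r/\Sigma)<s\}.$$

Put $\kappa=r/(r-2d)\le4$ and $p=(r-2d)/(\Sigma-2d)$. Then

$$r/\Sigma=\kappa p\,(1-2d/\Sigma),\qquad 1-r/\Sigma=(1-p)(1-2d/\Sigma).$$

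Substitute these in the binomial sum. Since $p\ge p_0:=(r-2d)/(n-2d)$, we obtain

$$\frac{\Pr\{\rho(S)>r\}}{w}\le\kappa^s\Pr\{\mathrm{Bin}(n-1,p_0)<s\}\le\kappa^s\binom{n-1}{n-s}(1-p_0)^{n-s}.\tag{11}$$

**Step 4: Sets with $s\le2d^{3/2}$.** Here $n-s\ge n/2$, so (11) is at most $(4n)^se^{-(r-2d)/2}$. There are at most $n^s$ sets of size $s$.

For $3\le s\le d$, we have $r\ge sd-s^2/2\ge2d+sd/4$. By concavity in $s$, the last inequality needs checking only at $s=3$ and $s=d$, and it holds there for $d\ge18$. For $s>d$, passing to a subset of size $d$ gives $r\ge2d+d^2/4$. The total contribution to $\varepsilon/w$ is therefore at most

$$\sum_{s\ge3}\bigl(4n^2e^{-d/8}\bigr)^s+n\,(4n^2)^{2d^{3/2}}e^{-d^2/8}=o(1).$$

**Step 5: Sets with $s>2d^{3/2}$.** Adding to $S$ every object whose choices lie in $N(S)$ preserves an overload. So it suffices to consider sets that contain all such objects. Each is determined by the nonempty set $U$ of nodes outside $N(S)$. Let $u=|U|=n-r$. The nodes of $U$ hold exactly $h=n-s$ objects, and $h\ge d$.

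By Cauchy–Schwarz, any $j$ sets of size $d$ with pairwise intersections of size at most one have a union of size at least

$$\frac{(jd)^2}{jd+j(j-1)}\ge\frac{jd^2}{d+j}.$$

Applied to the sets $C_i$, $i\in S$, this gives $u\le d^3/(d+s)\le d^{3/2}/2$. Two nodes share at most one object, so it also applies to the sets $B_v$, $v\in U$. This gives $u/h\le(d+u)/d^2\le d^{-1/2}$.

Since $1-p_0=u/(n-2d)$ and $r-2d\ge2n/3$, we get

$$\binom{n-1}{h}(1-p_0)^h\le\Bigl(\frac{enu}{h(n-2d)}\Bigr)^h\le\Bigl(\frac3{\sqrt d}\Bigr)^h,\qquad\kappa^s\le e^{2dn/(r-2d)}\le e^{3h}.$$

For a given $h$, there are at most $(n+1)^{h/\sqrt d}\le2^h$ choices of $U$. By (11), the contribution to $\varepsilon/w$ is at most $\sum_{h\ge d}(6e^3/\sqrt d)^h=o(1)$. ∎

### D. Proof of Theorem 4

We show that levels and decoding times decompose over the same smaller allocations, and then use induction. The two decompositions are classical in form: they are the principal partition [17] and a version of the Dulmage–Mendelsohn decomposition [18].

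Let $M(t)$ be the matrix whose rows are the coefficient vectors sent by time $t$. Object $i$ is decoded exactly when every vector in the kernel of this matrix vanishes at $i$.

**Lemma 2.** *A new generic row with support $B$ raises the rank if and only if $B$ contains an undecoded object. Consequently, if a matrix of nonzero generic rows decodes no object, it has full row rank.*

*Proof.* Choose a basis of the current kernel that does not involve the new indeterminates. The new row lies in the row space exactly when it is orthogonal to this basis. This happens exactly when every basis vector vanishes on $B$. For the second assertion, add the rows one at a time. ∎

Let $\pi=(O_1,\dots,O_q)$ be an ordered partition of the objects, and put

$$V_j=N(O_j)\setminus N(O_1\cup\dots\cup O_{j-1}).$$

Let $A_j$ be the system with objects $O_j$, nodes $V_j$ and node contents $B_v\cap O_j$. It inherits the demands of $O_j$. It also inherits the packets of $V_j$, with the coefficients outside $O_j$ deleted.

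Call $\pi$ *admissible* if, for each $j$, every object of $O_j$ has a choice in $V_j$. For $t_1>\dots>t_q>0$, say that a vector has *pattern* $(\pi;t_1,\dots,t_q)$ if it equals $t_j$ on $O_j$ for each $j$.

**Lemma 3.** *For positive demands, the level vector has pattern $(\pi;t_1,\dots,t_q)$ if and only if $\pi$ is admissible and, for each $j$, all levels in $A_j$ equal $t_j$. The same holds with decoding times in place of levels.*

*Proof for levels.* Suppose that $\lambda$ has the pattern. By (4), the nodes of $V_j$ have load $t_j$, so the objects of $O_j$ use only $V_j$. Thus $\pi$ is admissible. The split restricts to a split of $A_j$ with constant load $t_j$, which is balanced.

Conversely, combine balanced splits of the systems $A_j$. Each node of $V_j$ gets load $t_j$. An object of $O_j$ has all its choices in $V_1\cup\dots\cup V_j$, where loads are at least $t_j$. So the combined split is balanced and has the required levels.

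*Proof for decoding times.* Let $M_j(t)$ be the packet matrix of $A_j$. Its rows are nonzero. The rows of $M(t)$ sent by $V_j$ are supported on $O_j\cup\dots\cup O_q$, so $M(t)$ is block triangular with diagonal blocks $M_j(t)$. This gives the following fact.

(∗) If $M_1(t),\dots,M_{j-1}(t)$ have full row rank, then every kernel vector of $M_j(t)$ extends to a kernel vector of $M(t)$.

Indeed, set the coordinates in $O_{j+1},\dots,O_q$ to zero, and solve successively for those in $O_{j-1},\dots,O_1$.

Suppose first that all decoding times in each $A_j$ equal $t_j$. At time $t_j$, the blocks $M_j,\dots,M_q$ have full column rank, so back-substitution decodes $O_j$. At any earlier time, $M_1,\dots,M_j$ decode nothing and have full row rank by Lemma 2. By (∗), no object of $O_j$ is then decoded. So $T$ has the pattern.

Conversely, suppose that $T$ has the pattern, and put $t_{q+1}=0$. Let $t_{j+1}\le t<t_j$ and $i\in O_j$. Some kernel vector of $M(t)$ is nonzero at $i$, and it vanishes on $O_{j+1}\cup\dots\cup O_q$. Its restriction to $O_j$ is a kernel vector of $M_j(t)$. Hence $A_j$ decodes nothing before $t_j$. By Lemma 2, $M_j(t)$ has full row rank for $t<t_j$.

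In particular, $M_1(t_j),\dots,M_{j-1}(t_j)$ have full row rank. By (∗), a nonzero kernel vector of $M_j(t_j)$ would leave an object of $O_j$ undecoded at time $t_j$. So $M_j(t_j)$ has full column rank. This shows that $\pi$ is admissible and that all decoding times in $A_j$ equal $t_j$. ∎

We prove Theorem 4 by induction on the number of objects $k\ge1$.

**Nonconstant vectors.** There are none if $k=1$. Otherwise, fix an admissible $\pi$ with $q\ge2$. The systems $A_j$ have disjoint object sets, so their level vectors are independent. They have disjoint node sets, so their decoding-time vectors are independent too.

Each $A_j$ has fewer than $k$ objects. By induction, the two collections of vectors have the same joint law. Applying Lemma 3 to every $\pi$, we find that the laws of $\lambda$ and $T$ agree on the set of nonconstant vectors.

**Constant vectors.** Both laws have total mass one, so they give the same mass to the constant vectors. If this mass is positive, we must compare the conditional laws of the common value.

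If $\lambda$ is constant, then by (4) its value is $\Gamma/n$. The event that $\lambda$ is constant depends only on $X/\Gamma$. Given this event, the value therefore has the law of $\Gamma_k/n$.

If $T$ is constant, a single packet takes the receiver from decoding nothing to rank $k$. By Lemma 2, exactly $k-1$ packets preceded it. So the value is the $k$th arrival time of a Poisson process of rate $n$. The event that $T$ is constant depends only on the sequence of senders, which is independent of the arrival times. Given this event, the value again has the law of $\Gamma_k/n$. ∎

### E. Proof of Corollary 1

The count $\tau$ depends only on the sequence of senders. Given $\tau$, the variable $n\max_iT_i$ is thus a sum of $\tau$ unit exponentials. By Theorem 4, (2) and (4),

$$\Gamma\,\mathcal I\ \overset{d}{=}\ \Gamma_\tau.$$

Taking expectations gives $k\,\mathbb E[\mathcal I]=\mathbb E[\tau]$. Taking Laplace transforms at $1/z-1$, where $0<z<1$, gives

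$$\mathbb E[z^\tau]=\mathbb E\left[\left(\frac{z/\mathcal I}{1-(1-1/\mathcal I)z}\right)^{k}\right].$$

Inside the expectation is the generating function of the number of trials needed for $k$ successes of probability $1/\mathcal I$. This proves (5).

Since $\mathcal I=n\max_v\ell_v/\sum_v\ell_v$, Theorem 4 and (4) also give

$$\mathcal I\ \overset{d}{=}\ \frac{n\max_iT_i}{\sum_v\max_{i\in B_v}T_i}.$$

By Lemma 2, the rank stays at $j-1$ for a time $E_j/a_j$. Here the $E_j$ are i.i.d. unit exponentials, independent of the senders of the rank-raising packets, and hence of $(a_j)$.

The numerator is $n\sum_jE_j/a_j$. The denominator is the time integral of the number of nodes holding an undecoded object, which is $\sum_jE_j$. Setting $D_j=E_j/\sum_iE_i$ proves (6). ∎

### F. Proof of Corollary 3

Let $Z_v$ be the number of packets sent by node $v$ up to time $t$. Put $\xi_v=1-Z_v$, extended with period $n$.

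The rank of a generic matrix is the size of a maximum matching in its support [19]. By Hall's theorem, all objects are decoded exactly when $\sum_{v\in N(S)}Z_v\ge|S|$ for every $S$.

A set $N(S)$ is either the whole cycle or a disjoint union of maximal arcs. An arc of $h<n$ nodes contains the choice sets of $(h-d+1)_+$ objects. So Hall's condition is equivalent to

$$\sum_{v=1}^n\xi_v\le0\quad\text{and}\quad\sum_{v\in I}\xi_v\le d-1\ \text{ for every finite integer interval }I.\tag{12}$$

Consider $n$-periodic solutions of the Lindley recursion $W_v=(W_{v-1}+\xi_v)_+$ that take the value $0$. If one exists, summing over a period gives $\sum_{v=1}^n\xi_v\le0$. Moreover, $W_v$ is at least the sum of $\xi$ over any interval ending at $v$, with equality for the interval that follows the last zero of $W$. Thus $W_v$ is the largest such sum, the empty interval included, and the solution is unique.

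Conversely, if $\sum_{v=1}^n\xi_v\le0$, these largest sums form a periodic solution. It vanishes just before the start of any maximizing interval.

Hence (12) holds exactly when there is a periodic solution that visits $0$ and stays in $\{0,\dots,d-1\}$. By uniqueness, the probability of this event is the sum of the probabilities of the individual closed paths, which is $\operatorname{tr}K^n-\operatorname{tr}K_0^n$. Theorem 4 identifies it with $\Pr\{L(X)\le t\}$. Finally, (2) with $k=n$ gives $\mathbb E[\mathcal I]=\mathbb E[L(X)]$. ∎
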